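# Tight Tradeoffs and a Sharp Error Threshold for Revision in AC⁰ Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model (DLM) decodes many tokens per round, and revision lets it change tokens already decoded. Zhang et al. (2026) measured the value of revision on the task of sampling a uniform $n$-bit word together with its membership bit for a regular language $L$. Two rounds suffice with revision. For $L\notin\mathsf{AC}^0$, exact sampling with no revision and constant chain of thought (CoT) takes $\Theta(\log n/\log\log n)$ rounds. We extend this result to all budgets and to approximate sampling, keeping their $\mathsf{AC}^0$ predictors and deterministic $\mathsf{AC}^0$ policy. Allow $k$ CoT positions and $r$ token changes, and put $B=\min\{n,1+k+r\}$. For every regular $L\notin\mathsf{AC}^0$, exact sampling with $O(\log n)$ fair bits per draw takes
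$$\Theta\Big(1+\frac{\log(n/B)}{\log\log n}\Big)$$
rounds. Moreover, every regular language has a rational error threshold $\epsilon_L\in[0,1/2]$. For constant total variation error above $\epsilon_L$, two rounds suffice with no CoT or revision. For constant error below $\epsilon_L$, the displayed bound is again tight, even with polynomially many fair bits per draw. Both lower bounds hold at all large lengths in an arithmetic progression. For parity, $\epsilon_L=1/2$.

## 1 Introduction

DLMs aim to shorten generation by filling many positions at once. A basic design question is whether a decoded token should be final. Overwriting tokens provides reusable workspace, while a model that cannot overwrite must keep intermediate results elsewhere.

Jiang et al. (2026) proved the first separation between these designs, using parity. Zhang et al. (2026) extended it to the distributions
$$\mathrm{Pair}_{L,n}=\mathrm{Law}(X,f_L(X)),\qquad X\sim\mathrm{Unif}(\{0,1\}^n),$$
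where $f_L$ is the indicator of a binary regular language $L$. With $\mathsf{AC}^0$ computation per round, revision gives two-round exact sampling. For $L\notin\mathsf{AC}^0$, a model with no revision and constant CoT needs $\Theta(\log n/\log\log n)$ rounds. With $O(n^{1-\theta})$ CoT positions, for constant $\theta>0$, it still needs more than a constant number.

Those lower bounds examine the support of the sampler. They give no information about a model that puts even a tiny probability on every string. They also leave the round complexity undetermined for intermediate amounts of CoT or revision.

We address both questions in the same circuit model, where the policy is deterministic. For $k$ CoT positions and $r$ changes to revealed tokens, set
$$B=\min\{n,1+k+r\},\qquad T(n,B)=1+\frac{\log(n/B)}{\log\log n}.$$
Every regular language has an exact sampler with $O(T(n,B))$ rounds (Theorem 3.1). For $L\notin\mathsf{AC}^0$ and $O(\log n)$ fair bits per draw, this is optimal (Theorem 4.1). Thus CoT positions and token changes buy the same reduction in rounds, up to constant factors.

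Our main result concerns approximation in total variation (TV) distance. Let $\epsilon_L$ be the asymptotic error of the best guess of $f_L(X)$ when the middle third of $X$ is hidden. Every constant error above $\epsilon_L$ is achievable in two rounds with $k=r=0$. Every constant error below $\epsilon_L$ requires $\Omega(T(n,B))$ rounds, even with polynomially many fair bits per draw (Theorem 5.1). For example, sampling parity pairs to error $0.49$ takes $\Theta(\log n/\log\log n)$ rounds even with $n^{0.99}$ CoT positions and $n^{0.99}$ changes.

**Table 1: Round complexity of $\mathrm{Pair}_{L,n}$ for regular $L\notin\mathsf{AC}^0$.** Lower bounds are understood as in Section 2.2.

| TV error | CoT | Changes | Fair bits per draw | Rounds | Reference |
|---|---|---|---|---|---|
| $0$ | $O(1)$ | $0$ | $O(\log n)$ | $\Theta(\log n/\log\log n)$ | Zhang et al. |
| $0$ | $O(n^{1-\theta})$ | $0$ | $O(\log n)$ | not $O(1)$ | Zhang et al. |
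| $0$ | any | any | $O(\log n)$ | $\Theta(T(n,B))$ | Theorems 3.1, 4.1 |
| constant $<\epsilon_L$ | any | any | polynomial | $\Theta(T(n,B))$ | Theorems 3.1, 5.1 |
| constant $>\epsilon_L$ | $0$ | $0$ | $1$ | $\le2$ | Theorem 5.1 |

The threshold follows from a statement about arbitrary Boolean functions (Theorem 5.2). A few-round, small-budget sampler for $(X,f(X))$ yields an approximation to $f$, with no greater error, that barely changes when a random input bit is flipped.

## 2 Preliminaries

Logarithms are binary unless written $\ln$. We write $x^i$ for $x$ with bit $i$ flipped, $\partial_i g(x)=g(x)-g(x^i)$, and $u_+=\max\{u,0\}$. Expectations over a Boolean cube are uniform, and $n$ is sufficiently large throughout.

### 2.1 DLM sampling model

We use the model of Zhang et al. (2026). There are $N$ positions: $n$ word positions, one label position, and the CoT positions. The state $z\in\{0,1,\mathtt M\}^N$ is initially all masks.

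In each of $D$ rounds, a deterministic **policy** selects a set $F(z)\subseteq[N]$. Each selected position $i$ receives the bit $C_i(z,\omega_i)$, where $C_i$ is its **predictor** and the seeds $\omega_i$ are fresh, independent and uniform. No mask remains after round $D$. The output is the word and the label.

Policies and predictors are nonuniform circuits of polynomial size, constant depth and unbounded fan-in. A family has **short seeds** if each draw uses $O(\log n)$ fair bits. Zhang et al. always assume short seeds; we assume them only where stated.

### 2.2 Budgets and round complexity

A **change** is a draw that replaces a revealed bit by its complement. A **$(k,r)$-DLM** has at most $k$ CoT positions and makes at most $r$ changes in every execution of positive probability. Redraws that preserve a bit are free. In particular, a DLM without revision is a $(k,0)$-DLM.

The parameters $k,r,D$ may depend arbitrarily on $n$. Implied constants may depend on $L$, on a fixed error tolerance, and on the depth and size exponent of the circuits.

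A regular language can be trivial at some lengths. We therefore say that a task **requires $\Omega(T(n,B))$ rounds** if every family solving it obeys this bound at all large $n$ in an arithmetic progression depending only on $L$. For constant budgets, this implies the worst-length form of lower bound used by Zhang et al.

### 2.3 Regular languages and their thresholds

Fix a deterministic finite automaton (DFA) for $L$, with state set $Q$, start state $q_0$ and transition monoid $\mathcal M$. Write $[u]\in\mathcal M$ for the transformation induced by a word $u$. Products are read from left to right, and $q\cdot g$ is the image of $q$ under $g$.

For $I\subseteq[n]$, let $\mathrm{err}_n(I)$ be the minimum of $\mathbb E|g-f_L|$ over functions $g:\{0,1\}^n\to[0,1]$ that do not depend on the bits in $I$. A Boolean function attains the minimum. Define
$$\epsilon_L=\limsup_{n\to\infty}\mathrm{err}_n\big(\{i:n/3<i\le2n/3\}\big).$$

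**Lemma 2.1.** *There are $\kappa>0$ and a periodic sequence of rationals $\epsilon_{L,n}$ with the following property. If an interval $I\subseteq[n]$ has at least $\ell$ positions inside it and at least $\ell$ on each side, then*
$$|\mathrm{err}_n(I)-\epsilon_{L,n}|=O(2^{-\kappa\ell}).$$
*In particular, $\epsilon_L=\max_n\epsilon_{L,n}$ is rational.*

The proof is in Appendix B.1.

**Example.** Suppose $L$ consists of the words whose Hamming weight is divisible by $q\ge2$. A long hidden interval makes the residue nearly uniform, so $\epsilon_L=1/q$.

### 2.4 Random restrictions

An $\alpha$-random restriction leaves each variable free independently with probability $\alpha$ and assigns uniform bits to the others. We use the multi-switching lemma in the following form.

**Lemma 2.2** (Bene Watts et al., 2019, Lemma 14). *There is an absolute constant $C_0$ such that the following holds. Let $\Gamma$ be a circuit of depth at most $h$, with size and number of outputs at most $s$. Put $d=\lceil\log s\rceil$ and $\alpha=(C_0\log s)^{-h}$. For every integer $t\ge1$, except with probability $s2^{-t}$ over an $\alpha$-random restriction, there is a decision tree of depth at most $2t$ on the free variables such that, at each leaf, every output of $\Gamma$ has a decision tree of depth at most $d$.*

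## 3 Sampling Regular Languages with a Limited Budget

We first show how to spend either resource.

**Theorem 3.1.** *For every binary regular language $L$ and all budgets $k,r$, a $(k,r)$-DLM family samples $\mathrm{Pair}_{L,n}$ exactly in $O(T(n,B))$ rounds. Every draw is fair or deterministic. The sampler uses no revision if $k\ge r$, and no CoT otherwise.*

We combine two constructions of Zhang et al. (2026). Their Theorem 4.4 gives $O(\log n/\log\log n)$ rounds without CoT or revision, using fair or deterministic draws, by storing monoid elements in mask patterns. We run that procedure on many blocks in parallel. We then join the blocks using the following lemma.

**Lemma 3.2** (Zhang et al., 2026, Lemmas B.6 and 3.4). *There are positive integers $a\mid b$, a finite set $H$, and a surjection $\phi:H\to Q$ with the following property. Let $\mathcal M^{(a)}$ be the set of transformations induced by nonempty words of length divisible by $a$. There are a transition function $\tau$ on $H$ over the alphabet $\{0,1\}^b\times\mathcal M^{(a)}$, and permutations $\pi_{h,g}$ of $\{0,1\}^b$, such that*
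$$\phi(\tau(h,(u,g)))=\phi(h)\cdot g\,[\pi_{h,g}(u)].$$
*All prefix states of a run of $\tau$ are computable in $\mathsf{AC}^0$.*

One difficulty remains. A block that stores information in its mask pattern still has an unrevealed bit, and we need that bit's value before joining the blocks. We encode this value in the mask pattern as well.

*Proof of Theorem 3.1.* Assume $|\mathcal M|\ge2$, since otherwise $f_L$ is constant. If $\max\{k,r\}\le b$, use Theorem 4.4 of Zhang et al. Otherwise put
$$m=\min\left\{\left\lfloor\frac{\max\{k,r\}}{b+1}\right\rfloor,\left\lfloor\frac n{\log^2n}\right\rfloor\right\}.$$

**Layout.** Divide the word as $WA_1V_1\cdots A_mV_m$. Here $|W|=n\bmod a$ and $|V_j|=b$, and the lengths $|A_j|$ are multiples of $a$ differing by at most $a$. The first $2|\mathcal M|$ positions of $A_j$ form its *root slot*, indexed by $\mathcal M\times\{0,1\}$.

The rest of $A_j$ is the root of a tree of intervals. Let $\Lambda=\lceil\log n\rceil$. An interval of length at most $2\Lambda|\mathcal M|$ is a leaf, and its *head* is the whole interval. A longer interval consists of a head of length $\Lambda|\mathcal M|$, followed by $\Lambda$ children of nearly equal length. Its head contains one slot for each child, indexed by $\mathcal M$. Each tree has depth at most $\log_\Lambda(n/m)=O(T(n,B))$.

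Let $\gamma(v)$ be the monoid value of the part of interval $v$ after its head. It is the identity at a leaf. At a node with children $v_1,\dots,v_\Lambda$,
$$\gamma(v)=\prod_{i=1}^{\Lambda}[\mathrm{head}(v_i)]\,\gamma(v_i).\tag{1}$$

**Rounds.** In the first round, draw $W$ and auxiliary fair bits $\xi_1,\dots,\xi_m$. Then process one depth of all trees per round, starting with the deepest.

When $v$ is processed, its children are fully revealed, and the slot of each child $v_i$ has a single mask, at index $\gamma(v_i)$. Compute $\gamma(v)$ by (1). Fill the remaining masks in the head of $v$ with fair bits. Also fill the slot of $v$ with fair bits, except at index $\gamma(v)$. This maintains the invariant.

For the root $v$ of $A_j$, leave the mask at index $(\gamma(v),\xi_j)$ instead. In the same round, draw an auxiliary uniform string $U_j\in\{0,1\}^b$.

Each $A_j$ now has one mask. Define its completion by requiring its root slot to have parity $\xi_j$. The mask's index reveals both $\xi_j$ and $\gamma(v)$. Hence the completed value $g_j=[A_j]$ can be read from the root slot and the root's head.

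In the last round, take a fixed preimage $h_0\in\phi^{-1}(q_0\cdot[W])$ and compute
$$h_j=\tau(h_{j-1},(U_j,g_j)),\qquad V_j=\pi_{h_{j-1},g_j}(U_j).$$
Write the strings $V_j$, complete the $A_j$, and set the label to $1$ exactly when $\phi(h_m)$ is accepting.

**Correctness.** The bits of $W$ and of the trees are jointly uniform and independent of the $\xi_j$. Given these bits and the $\xi_j$, the completed root slots are independent and uniform subject to their prescribed parities, wherever their masks lie. Averaging over the $\xi_j$ shows that $(W,A_1,U_1,\dots,A_m,U_m)$ is uniform.

For fixed $W,A_1,\dots,A_m$, the map from the $U_j$ to the $V_j$ can be inverted from left to right. So the output word is uniform. Lemma 3.2 shows that its label is correct.

**Complexity.** Each head has $O(\log n)$ bits, and (1) has $O(\log n)$ factors. Both can be evaluated by polynomial-size tables. The current round is determined by whether the state is all masks and by which slots contain a revealed bit. Thus every round is in $\mathsf{AC}^0$.

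If $k\ge r$, store the $\xi_j$ and $U_j$ in $(b+1)m$ CoT positions. Otherwise, store $\xi_j$ in the first position of $V_j$, and later draw $U_j$ into the positions of $V_j$. This causes at most $(b+1)m$ changes in total. ∎

## 4 Limits of Exact Sampling

This section shows that the tradeoff is optimal for exact sampling with short seeds.

**Theorem 4.1.** *Let $L\notin\mathsf{AC}^0$ be a binary regular language. Exact sampling of $\mathrm{Pair}_{L,n}$ by $(k,r)$-DLMs with short seeds requires $\Omega(T(n,B))$ rounds.*

### 4.1 Factoring the output probabilities

The **record** $c$ of an execution consists of its final label and CoT bits, together with the set of pairs (round, position) at which a change occurred. Let $P_c(x)$ be the probability of ending with word $x$ and record $c$. The next lemma extends the trace reconstruction of Zhang et al. (2026, Lemma 4.2) to probabilities and to changes.

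**Lemma 4.2.** *Suppose $B<n$, $D\le\log n$, and each predictor chooses its seed uniformly from a list of $n^{O(1)}$ strings. There are at most $2^K$ records, for an integer $K=O(B\log n)$. For each record $c$, there is a multi-output circuit $\Gamma_c$ of size $n^{O(1)}$ and depth $O(D)$ such that*
$$P_c(x)=\prod_{j=1}^{J}p_{c,j}(x),\qquad J=ND+1,$$
*where each $p_{c,j}$ is an average of output bits of $\Gamma_c$. If $P_c(x)>0$, a unique execution has outcome $(x,c)$, and the factors are the probabilities of its draws, padded with ones.*

*Proof.* There are at most $2^{k+1}(ND+1)^r$ records, and $N\le2n$.

Given $(x,c)$, let $v_{t,i}$ be the final bit at position $i$, complemented once for each recorded change at $i$ after round $t$. Start from $z_0=\mathtt M^N$. Obtain $z_t$ from $z_{t-1}$ by writing $v_{t,i}$ at every $i\in F(z_{t-1})$. By induction, any execution with outcome $(x,c)$ follows this trace. For fixed $c$, the trace is computable from $x$ in polynomial size and depth $O(D)$.

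One Boolean factor checks that the trace ends without masks and has word $x$ and record $c$. The factor for $(t,i)$ is $1$ if $i\notin F(z_{t-1})$. Otherwise it is the fraction of listed seeds $\omega$ with $C_i(z_{t-1},\omega)=v_{t,i}$. One circuit output for each triple $(t,i,\omega)$ expresses these factors as averages. ∎

### 4.2 The matching lower bound

We follow the covering strategy of Zhang et al., keeping track of the depth.

*Proof of Theorem 4.1.* We may assume $B<n$ and $D\le\log n$. By Barrington et al. (1992), a regular language outside $\mathsf{AC}^0$ has words $u_0,u_1$ of equal length whose syntactic classes are the identity and a generator of a cyclic group of order $q\ge2$. Choose words $v,v'$ with $f_L(vu_0v')\ne f_L(vu_1v')$.

For $y\in\{0,1\}^m$, put $x(y)=vu_{y_1}\cdots u_{y_m}v'$. The lengths $n=|x(y)|$ form an arithmetic progression. The function $A_c(y)=\mathbf1[P_c(x(y))>0]$ is an AND of ORs of outputs of $\Gamma_c$. It therefore has size at most $s=n^{O(1)}$ and depth $O(D)$.

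Let $Z$ be the set of $y$ whose weight is divisible by $q$ and at most $2m/3$. Its density tends to $1/q$. For each $y\in Z$, exactness gives a record $c$ with $A_c(y)=1$. Flipping any zero of $y$ changes the correct label. Since $c$ fixes the label, every such flip changes $A_c$.

Apply Lemma 2.2 with $t=K+\lceil\log(8qs)\rceil$. Generate the restriction by choosing a free set $R$ and an independent uniform $y$. All the $A_c$ simplify with probability at least $1-1/(8q)$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. So, with probability at least $1/(4q)$, we have $y\in Z$ and $R$ contains at least $\lfloor\alpha m/3\rfloor$ zeros of $y$. Both events therefore occur for some $(R,y)$. The restricted $A_c$ has a decision tree of depth $2t+d$, which must query all those zeros. Hence
$$\lfloor\alpha m/3\rfloor\le2t+d=O(B\log n).$$
Since $\alpha^{-1}=(\log n)^{O(D)}$, we get $n/B\le(\log n)^{O(D)}$. Together with $D\ge1$, this proves the theorem. ∎

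The short-seed hypothesis cannot be dropped from this theorem.

**Proposition 4.3.** *For some regular $L\notin\mathsf{AC}^0$, a DLM without revision samples $\mathrm{Pair}_{L,n}$ exactly in four rounds, using $O(\log n)$ CoT positions and $O(n)$ fair bits per draw.*

The proof is in Appendix B.2. The next section shows that this can happen only when $\epsilon_L=0$.

## 5 A Sharp Threshold for Approximate Sampling

We now allow sampling error and seeds of polynomial length.

**Theorem 5.1.** *Let $L$ be a binary regular language.*

1. *For every constant $\beta>0$, a two-round DLM without CoT or revision samples $\mathrm{Pair}_{L,n}$ to TV error at most $\epsilon_L+n^{-\beta}$.*
2. *For every $(k,r)$-DLM family, there is a constant $C$ such that its output law $P$ after $D$ rounds satisfies*
$$d_{\mathrm{TV}}(P,\mathrm{Pair}_{L,n})\ge\epsilon_{L,n}-(\log n)^{CD}(B/n)^{1/4}.$$

*Consequently, for every constant $0\le\epsilon<\epsilon_L$, sampling to error $\epsilon$ requires $\Omega(T(n,B))$ rounds, matching Theorem 3.1.*

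### 5.1 Proof by reduction to low influence

For $g:\{0,1\}^n\to[0,1]$, define the average influence $\mathrm{Inf}(g)=\frac1n\sum_i\mathbb E|\partial_i g|$.

**Theorem 5.2.** *For every $(k,r)$-DLM family with $D$ rounds and output law $P$, there are a constant $C$ and, at each large length $n$, a function $g:\{0,1\}^n\to[0,1]$ such that*
$$\mathrm{Inf}(g)\le(\log n)^{CD}(B/n)^{1/4}.$$
*Moreover, every Boolean function $f$ satisfies*
$$\mathbb E|g-f|\le d_{\mathrm{TV}}\big(P,\mathrm{Law}(X,f(X))\big).$$

*Proof of Theorem 5.1.* For part 1, draw $X$ in the first round. In the second, output the best guess of $f_L(X)$ from its first and last $\ell=\lceil(\beta+1)\kappa^{-1}\log n\rceil$ bits. This is a polynomial-size table. The TV error equals the probability of a wrong guess, which Lemma 2.1 bounds.

For part 2, take $g$ from Theorem 5.2 and put $\ell=\lceil\kappa^{-1}\log n\rceil$. There are at least $n/(2\ell)$ disjoint intervals of length $\ell$ with at least $\ell$ positions on each side. One of them, $I$, satisfies
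$$\sum_{i\in I}\mathbb E|\partial_i g|\le2\ell\,\mathrm{Inf}(g).$$
Let $\bar g$ be the average of $g$ over the bits in $I$. Resampling those bits one at a time bounds $\mathbb E|g-\bar g|$ by the same sum. Therefore
$$\epsilon_{L,n}-O(1/n)\le\mathrm{err}_n(I)\le\mathbb E|\bar g-f_L|\le d_{\mathrm{TV}}(P,\mathrm{Pair}_{L,n})+2\ell\,\mathrm{Inf}(g).$$
Increasing $C$ gives part 2.

Finally, $\epsilon_{L,n}=\epsilon_L$ on an arithmetic progression. There, error $\epsilon$ forces $(\log n)^{CD}\ge(\epsilon_L-\epsilon)(n/B)^{1/4}$. With $D\ge1$, this gives $D=\Omega(T(n,B))$. ∎

### 5.2 Stability under a random bit flip

We prove Theorem 5.2 by comparing $P_c(x)$ with $P_c(x^i)$. After a random restriction, each factor of $P_c$ is an average of shallow decision trees. The logarithm of such a factor is well behaved unless the factor is small. Our first lemma shows that few factors are small once probabilities are capped at the uniform level.

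In the setting of Lemma 4.2, put
$$w_c(x)=\min\{P_c(x),2^{-n}\},\qquad \mathrm{Low}_c(x)=\{j:p_{c,j}(x)<1/4\}.$$

**Lemma 5.3.** *We have $\sum_{c,x}w_c(x)\,|\mathrm{Low}_c(x)|\le8(K+1)$.*

The second lemma shows that clipped log-likelihood ratios nearly cancel when summed over the coordinates. Let $\sigma(u)=\max\{-1,\min\{u,1\}\}$, with $\sigma(+\infty)=1$.

**Lemma 5.4.** *Let $p_1,\dots,p_J$ be averages of Boolean decision trees of depth at most $d$ on a Boolean cube, where $d\ge1$. Put $\Pi=\prod_jp_j$ and $\mathrm{Low}(x)=\{j:p_j(x)<1/4\}$. For every $t>0$, outside a $2e^{-t}$ fraction of the cube, either $\Pi(x)=0$ or*
$$\sum_i\sigma\Big(\ln\frac{\Pi(x)}{\Pi(x^i)}\Big)\le144\,d\,\big(\sqrt{Jt}+|\mathrm{Low}(x)|\big).$$

Both lemmas are proved in Appendix A. The exceptional set is exponentially small, which lets us sum over all records.

*Proof of Theorem 5.2.* **The approximating function.** Set
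$$h_y(x)=\min\{1,2^nP(x,y)\},\qquad g=\frac{1+h_1-h_0}{2}.$$
For Boolean $f$,
$$|g(x)-f(x)|=\frac{1+h_0(x)+h_1(x)}2-h_{f(x)}(x).$$
We have $\mathbb E(h_0+h_1)\le1$. Also, $\mathbb E\,h_{f(X)}(X)$ is one minus the TV distance in the statement. This proves the second inequality.

The influence bound is trivial if $B=n$ or $D>\log n$, so assume neither holds.

**Reducing the seeds.** By Hoeffding's inequality and a union bound over the $3^N$ states, each predictor has a list of $O(n^7)$ seeds that reproduces its output probability to within $n^{-3}$ at every state. Using these lists changes the output law by at most $NDn^{-3}\le1/n$ in TV distance. It therefore changes $\mathrm{Inf}(g)$ by at most $2/n$. It creates no new executions, so the change budget is preserved. We may thus assume that Lemma 4.2 applies.

**From influence to likelihood ratios.** The function $2^{-n}h_y$ is the minimum of $2^{-n}$ and the sum of the $w_c$ over records with label $y$. Hence
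$$\mathrm{Inf}(g)\le\frac1n\sum_c\sum_{\{x,x^i\}}|w_c(x)-w_c(x^i)|,\tag{2}$$
where the inner sum is over undirected edges of the cube. For $P_c(x)>0$, put $\Delta_{c,i}(x)=\ln(P_c(x)/P_c(x^i))$. Omitting terms of weight zero, define
$$\mathcal E=\frac1n\sum_{c,x}w_c(x)\sum_i\sigma(\Delta_{c,i}(x)).$$

Consider an edge on which $P_c$ is not identically zero. Orient it so that $P_c(x)\ge P_c(x^i)$, and write $u=w_c(x)$ and $v=w_c(x^i)$. Capping can only reduce the ratio, so
$$\Delta_{c,i}(x)\ge\ln(u/v)\ge1-v/u.$$
The edge contributes $(u-v)\sigma(\Delta_{c,i}(x))\ge(u-v)^2/u$ to $n\mathcal E$. The sum of $u$ over all edges and records is at most $n$. Applying Cauchy–Schwarz to (2) gives
$$\mathrm{Inf}(g)\le\sqrt{\mathcal E}.\tag{3}$$

**Bounding $\mathcal E$.** Let $s=n^{O(1)}$, with $s\ge n$, bound the size and number of outputs of every $\Gamma_c$. Take $d$ and $\alpha$ from Lemma 2.2, and put $t=K+\lceil\log(3sn)\rceil$. Let $R$ contain each coordinate independently with probability $\alpha$, and let $X$ be uniform and independent of $R$.

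Fix $c$, and restrict the coordinates outside $R$ according to $X$. Except with probability $s2^{-t}$, Lemma 2.2 partitions the restricted cube into subcubes. Each fixes at most $2t$ further coordinates, and on each one every $p_{c,j}$ is an average of depth-$d$ decision trees.

Conditioned on its subcube, $X$ is uniform there. Apply Lemma 5.4 to the free coordinates, and bound the term of each other coordinate of $R$ by $1$. Except with probability $(s+2)2^{-t}$, either $P_c(X)=0$ or
$$\sum_{i\in R}\sigma(\Delta_{c,i}(X))\le2t+144d\big(\sqrt{Jt}+|\mathrm{Low}_c(X)|\big).\tag{4}$$

Now sum the left side of (4) against the weights $w_c(x)$, and average over $R$. The result is $\alpha n\mathcal E$. Since $w_c\le2^{-n}$, the exceptional cases contribute at most $n2^K(s+2)2^{-t}\le1$. The total weight is at most $1$, so Lemma 5.3 gives
$$\alpha n\mathcal E\le1+2t+144d\big(\sqrt{Jt}+8(K+1)\big)=O(\sqrt{nB}\log^2n).$$
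Here we used $d=O(\log n)$, $J=O(n\log n)$, $t=O(B\log n)$ and $B\le n$. Since $\alpha^{-1}=(\log n)^{O(D)}$, inequality (3) completes the proof. ∎

## 6 Related Work

**Revision in DLMs.** The closest work is Zhang et al. (2026), which builds on Jiang et al. (2026). The model, the mask-pattern trees, the hidden automaton and the reconstruction of a trace from its outcome all come from that line of work. Sections 3 and 4 extend those techniques, while Section 5 needs a different argument.

Arunachalam et al. (2026) prove a constant-round lower bound for approximately sampling a product of many parity blocks. They allow bounded CoT, a budget of revision or remasking events, and a larger gate set. Their argument needs the number of blocks to dominate these budgets. Theorem 5.1 applies to a single label bit, and it determines both the number of rounds and the error threshold.

**Sensitivity and concentration.** Lemma 2.2 refines the work of Håstad (2014) and Rossman (2017). Theorem 5.2 is a sampling counterpart of the average-sensitivity bound for shallow circuits (Boppana, 1997). Its guiding idea, that a typical coordinate of a high-entropy string resists simple prediction from the others, appears in Meir and Wigderson (2019). The concentration step in Lemma 5.4 is the exchangeable-pair argument of Chatterjee (2007).

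**Approximating regular languages.** Sin'ya and Yuyama (2025) study approximation in density by star-free languages and by languages defined through bounded prefixes and suffixes. Our threshold $\epsilon_L$ is a prediction error of a related kind.

## 7 Conclusion

For $\mathsf{AC}^0$ DLMs with deterministic policies, the single quantity $T(n,B)$ describes how CoT and revision reduce the rounds needed to sample regular-language pairs. It is tight for exact short-seed sampling whenever $L\notin\mathsf{AC}^0$. It is also tight for every constant error below $\epsilon_L$, with polynomially long seeds. Above that threshold, two rounds suffice.

Our results do not cover randomized policies. They also leave open error exactly $\epsilon_L$ when $\epsilon_L>0$, and positive errors smaller than every inverse polynomial when $\epsilon_L=0$.

## A Tools for the Approximate Lower Bound

### A.1 Few factors are small

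*Proof of Lemma 5.3.* Fix a record $c$. List the draws of each positive-probability execution with that record, ordered by round and then by position. Merging common prefixes gives a tree whose leaves correspond to the words $x$ with $P_c(x)>0$.

The tree can branch only at the first draw of a word position. At every other draw, the record and the earlier outcomes determine the bit. Each complete path contains exactly $n$ first draws of word positions.

Give a draw of probability $p$ the weight $\sqrt{p/2}$ if it is such a first draw, and $\sqrt p$ otherwise. Multiply this weight by $2^{1/8}$ when $p<1/4$.

The weights leaving each node sum to at most $1$. This is immediate when there is one child. With two children of probability at least $1/4$, it follows from Cauchy–Schwarz. In the remaining case, monotonicity on $0\le p\le1/4$ gives
$$2^{1/8}\sqrt{p/2}+\sqrt{(1-p)/2}\le2^{1/8}\sqrt{1/8}+\sqrt{3/8}<1.$$

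Summing the products of weights over all paths yields
$$\sum_x\sqrt{2^{-n}P_c(x)}\;2^{|\mathrm{Low}_c(x)|/8}\le1.$$
Since $w_c\le\sqrt{2^{-n}P_c}$, we obtain $\sum_{c,x}w_c(x)2^{|\mathrm{Low}_c(x)|/8}\le2^K$. Apply $u\le K+2^{u-K}$ with $u=|\mathrm{Low}_c(x)|/8$, and use $\sum_{c,x}w_c(x)\le1$. ∎

### A.2 Cancellation of likelihood ratios

*Proof of Lemma 5.4.* **Differences of one factor.** Let $p$ be an average of depth-$d$ Boolean decision trees. At every $x$,
$$\sum_i|\partial_ip|\le d,\qquad\sum_i(\partial_ip)_+\le d\,p(x),\qquad\sum_{i,l}|\partial_l\partial_ip|\le8d^2.\tag{5}$$
The last sum includes $i=l$. By convexity, it suffices to check these bounds for one tree.

Only a coordinate queried on $x$ can change the tree's value, and the value can decrease only from $1$. This gives the first two bounds. For the third, a nonzero second difference requires $i$ or $l$ to be queried on $x$. If $i$ is queried, then $l$ must be queried on $x$ or on $x^i$, and symmetrically. So at most $4d^2$ ordered pairs contribute, each at most $2$.

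**Two smooth sums.** Let $\psi_1$ equal $\ln$ on $[1/8,1]$, and extend it to $[0,1/8]$ by its tangent at $1/8$. Let $\psi_2(u)=-(2-8u)_+^2$. Then $|\psi_1'|\le8$ and $|\psi_2'|\le32$, and both derivatives are $128$-Lipschitz. Define
$$H_1=\sum_j\psi_1(p_j),\qquad H_2=\sum_j\psi_2(p_j).$$
The first sum stands in for $\ln\Pi$. The second detects factors that fall into the range where $\psi_1$ differs from $\ln$.

For either function $\psi$, write
$$\partial_i(\psi\circ p)(x)=\partial_ip(x)\int_0^1\psi'\big((1-u)p(x)+up(x^i)\big)\,du.$$
Replacing $x$ by $x^l$ changes the integral by at most $128(|\partial_lp|+|\partial_l\partial_ip|)$. Since $|\partial_ip|\le1$, it follows that
$$|\partial_l\partial_i(\psi\circ p)|\le128\big(|\partial_ip|\,|\partial_lp|+2|\partial_l\partial_ip|\big).$$
By (5), each $H\in\{H_1,H_2\}$ satisfies, at every point,
$$\sum_{i,l}|\partial_l\partial_iH|\le V:=2176\,Jd^2.\tag{6}$$

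**Concentration.** Fix such an $H$. Put $g_i=\sigma(\partial_iH)$ and $G=\sum_ig_i$. Since $\sigma$ is odd, $g_i(x^i)=-g_i(x)$. Since $\sigma$ is $1$-Lipschitz, (6) gives $\sum_l|\partial_lG|\le V$.

Let $m(\lambda)=\mathbb Ee^{\lambda G}$ for $\lambda\ge0$. Using $|g_l|\le1$ and $|e^u-e^v|\le|u-v|(e^u+e^v)/2$, we get
$$m'(\lambda)=\frac12\sum_l\mathbb E\Big[g_l(X)\big(e^{\lambda G(X)}-e^{\lambda G(X^l)}\big)\Big]\le\frac\lambda2\,\mathbb E\Big[e^{\lambda G}\sum_l|\partial_lG|\Big]\le\frac{\lambda V}2m(\lambda).$$
Thus $m(\lambda)\le e^{\lambda^2V/4}$, and Markov's inequality gives $\Pr[G>\sqrt{Vt}]\le e^{-t}$. Outside a $2e^{-t}$ fraction of the cube, both $H_1$ and $H_2$ therefore satisfy
$$\sum_i\sigma(\partial_iH)\le47d\sqrt{Jt}.\tag{7}$$

**Comparison with the true ratio.** Fix $x$ with $\Pi(x)>0$ and a coordinate $i$. Write $a_j=p_j(x)$, $b_j=p_j(x^i)$ and $\Delta_i=\ln(\Pi(x)/\Pi(x^i))$. Put
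$$e_i=\sum_{j\in\mathrm{Low}(x)}\Big(|a_j-b_j|+\frac{(a_j-b_j)_+}{a_j}\Big).$$
By (5), $\sum_ie_i\le2d\,|\mathrm{Low}(x)|$. We claim that
$$\sigma(\Delta_i)\le\sigma(\partial_iH_1)+2\sigma(\partial_iH_2)+72e_i.\tag{8}$$

Let $Z=\sum_{j\notin\mathrm{Low}(x)}(2-8b_j)_+^2$. Since $\psi_2(a_j)=0$ for $j\notin\mathrm{Low}(x)$, we have $\partial_iH_2\ge Z-32e_i$. Hence
$$\sigma(\partial_iH_2)\ge\min\{1,Z\}-32e_i.\tag{9}$$
If $e_i\ge1/2$, the right side of (8) is at least $33$. If $Z\ge1$, it is at least $1$ by (9). In both cases (8) holds.

Suppose now that $e_i<1/2$ and $Z<1$. For $j\notin\mathrm{Low}(x)$, we have $b_j>1/8$, so $\ln(a_j/b_j)=\psi_1(a_j)-\psi_1(b_j)$. For $j\in\mathrm{Low}(x)$, we have $(a_j-b_j)_+/a_j<1/2$, so
$$\ln\frac{a_j}{b_j}\le2\,\frac{(a_j-b_j)_+}{a_j},\qquad\text{while}\qquad\psi_1(a_j)-\psi_1(b_j)\ge-8|a_j-b_j|.$$
Therefore $\Delta_i\le\partial_iH_1+8e_i$, which gives $\sigma(\Delta_i)\le\sigma(\partial_iH_1)+8e_i$. By (9), $2\sigma(\partial_iH_2)+64e_i\ge0$. Adding this to the right side proves (8).

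Finally, sum (8) over $i$ and apply (7). The result is at most $141d\sqrt{Jt}+144d\,|\mathrm{Low}(x)|$. ∎

## B Proofs about Regular Languages

### B.1 Existence of the threshold

*Proof of Lemma 2.1.* Let $\mu_j$ be the law of $[X_1\cdots X_j]$ for independent fair bits. These are the successive laws of a finite Markov chain on $\mathcal M$ with rational transition probabilities.

Choose a common multiple $a$ of the periods of its recurrent classes. Then $\mu_{aj}$ converges exponentially fast to a law $\mu$. This law is rational, because absorption probabilities and the stationary laws of irreducible classes are unique solutions of rational linear systems. For $0\le c<a$, the laws $\mu_{aj+c}$ converge at the same rate to the convolution $\mu*\mu_c$.

Let $\chi(g)$ indicate whether $q_0\cdot g$ is accepting. For laws $\nu_1,\nu_2,\nu_3$ on $\mathcal M$, define
$$\Phi(\nu_1,\nu_2,\nu_3)=\mathbb E_{u\sim\nu_1,\,w\sim\nu_3}\ \min_{y\in\{0,1\}}\ \Pr_{v\sim\nu_2}[\chi(uvw)\ne y].$$
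This function is $1$-Lipschitz in TV distance in each argument, and it is rational at rational arguments.

If an interval $I$ has $n_1$ positions before it, $n_2$ inside it and $n_3$ after it, then $\mathrm{err}_n(I)=\Phi(\mu_{n_1},\mu_{n_2},\mu_{n_3})$. Set
$$\epsilon_{L,n}=\Phi(\mu,\mu,\mu*\mu_{n\bmod a}).$$
The estimate follows when $a$ divides $n_1$ and $n_2$. For large $\ell$, any other $I$ lies between two such intervals, obtained by moving its endpoints by less than $a$. Since $\mathrm{err}_n$ is monotone under inclusion, the estimate holds for $I$ as well. ∎

### B.2 Exact sampling with long seeds

*Proof of Proposition 4.3.* Let $L$ contain the words whose even-indexed bits are all zero and whose odd-indexed bits have odd parity. This language is regular. It restricts to parity, so it lies outside $\mathsf{AC}^0$.

Let $m=\lfloor n/2\rfloor$. Split the odd-indexed bits into $e=\lceil n/4\rceil$ groups of size at most two, and put $\gamma=2^{-e}$. For large $n$, we have $\gamma\ge2^{1-m}$.

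A predictor can guess the running parity after each group and verify all its guesses in $\mathsf{AC}^0$. Hence, for each $y\in\{0,1\}$, it can produce a bit $c_y$ that equals $1$ with probability $\gamma$ when the parity is $y$, and is always $0$ otherwise. The bit $S=c_0\vee c_1$ has mean $\gamma$ and is independent of the odd-indexed bits.

Let $\mu$ be the law of the index of the first $1$ in a uniform $m$-bit string, with value $m+1$ for the zero string. Obtain $\nu_0$ from $\mu$ by moving the mass at $m+1$ to $1$, and set
$$\nu_1=\frac{\mu-(1-\gamma)\nu_0}{\gamma}.$$
The bound $\gamma\ge2^{1-m}$ makes $\nu_1$ nonnegative. Both $\nu_0$ and $\nu_1$ are distributions with $O(n)$-bit dyadic probabilities.

Pad their supports to $2^\ell$ points, where $\ell=\lceil\log(m+1)\rceil$. The alias method (Walker, 1977) writes each as a uniform mixture of $2^\ell$ distributions on at most two points. It uses only scaling by $2^\ell$, addition and subtraction, so these distributions also have $O(n)$-bit dyadic probabilities.

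The sampler has four rounds.

1. Draw the odd-indexed bits and a uniform $\ell$-bit mixture index.
2. Draw $c_0$ and $c_1$.
3. Draw one biased bit to choose a point $j$ from the selected component of $\nu_S$. This compares $O(n)$ fair bits with a table entry.
4. Fill the even-indexed positions with zeros before the $j$th, a one at the $j$th, and fair bits after it. Use all zeros if $j=m+1$. Output the label $c_1\wedge\mathbf1[j=m+1]$.

The index $j$ has law $\mu$ independently of the odd-indexed bits, so the word is uniform. If $j\le m$, the correct label is $0$. If $j=m+1$, then $S=1$, so $c_1$ equals the parity and the label is again correct. The sampler uses $\ell+3$ CoT positions and writes each position once. ∎
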